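\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}
\crefname{problem}{Problem}{Problems}
\numberwithin{equation}{section}

\newcommand{\id}{\mathds{1}}
\newcommand{\R}{\mathds{R}}
\newcommand{\C}{\mathds{C}}
\newcommand{\Z}{\mathds{Z}}
\newcommand{\hR}{\hat{\mathbf R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\poly}{\mathsf{poly}}
\DeclareMathOperator{\smin}{smin}
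\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reg}{reg}

\title{\textbf{Efficient learning of deep non-Gaussian bosonic circuits\\ with bright probes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian unitaries interleaved with single-mode non-Gaussian gates are the standard model of universal bosonic computation. Known learning algorithms for such unitaries are efficient when the number $t$ of non-Gaussian gates is constant, or when these gates form a single layer. We give an algorithm that is polynomial in $t$ at any depth, under two conditions. First, the gates saturate at high intensity, as photon-number-selective phase gates and saturable Kerr gates do. Second, any three gates act on linearly independent modes, which holds after an inverse-polynomial random perturbation of any circuit on at least three modes. The algorithm uses only product coherent states and local homodyne detection, and it is accurate in the energy-constrained diamond distance. Its runtime, query complexity and probe energy are polynomial in all parameters. The main idea is that a bright probe switches off every gate except those at which it interferes destructively, so the gates can be found and learned one at a time and ordered in pairs. We also prove that exponentially many queries are needed if the independence condition is dropped, or if the probes are too dim to saturate the gates.
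\end{abstract}

\tableofcontents

\section{Introduction}

A basic task of quantum learning theory is to turn black-box access to a device into a classical description that predicts its action on every input. For qubit circuits, this task becomes intractable very early. Constant-depth circuits can be learned efficiently, but circuits of logarithmic depth already require exponentially many queries in diamond distance~\cite{Huang24,Zhao24}, because a small circuit can hide a marked input.

For continuous-variable (CV) systems, Fanizza, Iyer, Lee, Mele and Mele~\cite{FILMM} showed that Gaussian unitaries can be learned in polynomial time in the energy-constrained diamond distance. They asked how the cost grows with non-Gaussianity, and proposed to study \emph{$t$-doped} Gaussian unitaries, which consist of Gaussian layers and $t$ single-mode non-Gaussian gates. Zhao and Zhuang~\cite{ZZ} have since solved the case of constant $t$, as well as the case of one non-Gaussian layer. For $t$-doped states the cost is exponential in $t$~\cite{Mele25}. Doped circuits can also simulate qubit circuits. It is thus natural to expect deep bosonic circuits to be out of reach.

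The formulation of~\cite{FILMM}, however, contains a resource that qubits lack. It separates the energy at which the estimate must be \emph{accurate} from the energy at which the device may be \emph{probed}. For Gaussian unitaries, brighter probes only improve the signal-to-noise ratio. For a nonlinear device they change the dynamics that the learner sees. This leads to our question:
\begin{center}
\emph{Can bright probes make universal bosonic circuits of arbitrary depth\\ learnable in polynomial time?}
\end{center}
We show that they can, for generic circuits of gates that saturate.

\subsection{Main results}

We consider $m$-mode circuits
\begin{equation}\label{eq:circuit}
U=G_tK_tG_{t-1}\cdots G_1K_1G_0 ,
\end{equation}
where the $G_j$ are Gaussian and the $K_j$ are single-mode unitaries. The layers and the gates are all unknown. Three parameters describe the circuit; formal definitions are in \cref{sec:problem}.

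\begin{itemize}
\item The squeezing and displacement of the partial products $G_j\cdots G_0$ are at most $z$.
\item Each gate is \emph{$\Lambda$-saturable}: it changes the quadratures by at most $\Lambda$, and on top of a drive of amplitude $|y|$ it is within $\Lambda/|y|$ of the identity. Any unitary on the lowest $L$ Fock levels qualifies, with $\Lambda=7\sqrt L$. This includes the selective number-dependent arbitrary phase (SNAP) gates of circuit QED~\cite{Heeres,Krastanov}. Saturable Kerr gates qualify too.
\item The circuit is \emph{$\gamma$-separated}: when the modes of any three gates are traced back to the input through the Gaussian layers, they are linearly independent, with least singular value at least $\gamma$.
\end{itemize}

\begin{theorem}[Informal, see \cref{thm:main}]\label{thm:informal}
There is an algorithm with the following specification.
\begin{itemize}
\item \textbf{\emph{Given:}} black-box access to a $\gamma$-separated circuit $U$ with $t$ gates, each $\Lambda$-saturable.
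\item \textbf{\emph{Using:}} product coherent states and local homodyne detection, with runtime, number of queries and probe energy
\[
\poly\bigl(m,\,t,\,z,\,\Lambda,\,1/\gamma,\,\bar n,\,1/\eps,\,\log(1/\delta)\bigr).
\]
\item \textbf{\emph{Outputs:}} a circuit $\tilde U$ of Gaussian layers and at most $t$ two-mode gates such that $\frac12\norm{\tilde{\mathcal U}-\mathcal U}_{\diamond,\bar n}\le\eps$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

Separation is generic for $m\ge3$. It holds with $\gamma=1/\poly$ when the layers are Haar-random interferometers. It also holds for \emph{every} circuit once each gate has inverse-polynomial random crosstalk with two other modes (\cref{prop:generic}). So all circuits of saturable gates are learnable in smoothed polynomial time, in the sense of~\cite{ST}.

The two conditions cost no expressive power. Every doped circuit with polynomially bounded energy growth is close, at energy $\bar n$, to one that satisfies them with polynomial parameters (\cref{prop:dense}). In particular, the class contains circuits that hide a marked input, and this gives lower bounds.

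\begin{theorem}[Informal, see \cref{thm:lower}]
For passive Gaussian layers and $t=O(m^4)$, any quantum learner needs $\Omega(2^{m/2})$ queries in each of the following cases.
\begin{enumerate}
\item[(a)] The probes are unrestricted and $\Lambda=O(1)$, but separation is not assumed.
\item[(b)] The circuit is $1/\poly(m)$-separated, the probes contain at most $N$ photons, and $\Lambda$ may be as large as $C\sqrt{N+m^4}$, for an absolute constant $C$.
\end{enumerate}
\end{theorem}

\paragraph{Technical contributions and significance.}
\Cref{thm:informal} allows $t$ to be any polynomial in $m$. The usual compression of the non-Gaussian part onto $O(t)$ modes then gives nothing, and we replace it with a way to address single gates inside a deep circuit from outside. Together with part (b), the theorem shows that a polynomial increase in the peak photon number of the probes can reduce the cost of tomography from exponential to polynomial. We know of no earlier polynomial-time learner with worst-case error for a computationally universal family of circuits of unbounded depth.

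\subsection{Technical overview}

Moving the Gaussian layers to the end gives $U=GW_t\cdots W_1$. Here $G$ is Gaussian, and $W_j$ acts on the mode with quadratures $A_j\hR$, for a $2\times2m$ matrix $A_j$. A coherent probe with mean $x\in\R^{2m}$ drives this mode with amplitude $A_jx$. The other gates change that amplitude by an amount bounded independently of $x$. Hence gate $j$ is switched off unless $x$ is near the subspace $\ker A_j$ (\cref{lem:isolation}). Far from the origin these $t$ subspaces move apart. The algorithm exploits this in four stages.

\begin{enumerate}
\item \emph{Gaussian estimation (\cref{sec:gaussian}).} A random bright probe switches off all gates. We learn $G$ there, and afterwards remove it in post-processing.

\item \emph{Locating the gates (\cref{sec:locate}).} We scan the amplitude of one input mode and keep the others at random bright values. Every $\ker A_j$ crosses one of these $m$ scan planes transversally, and gate $j$ shows up there as a spot where the output is not Gaussian. The intersections $\ker A_i\cap\ker A_j$ have codimension four, so the scans miss them. The motion of a spot under changes of the other amplitudes gives $\ker A_j$.

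\item \emph{Learning the gates (\cref{sec:few,sec:pairs}).} At a distant generic point of $\ker A_j$, the device acts as $W_j$ alone. At a distant generic point of $\ker A_i\cap\ker A_j$, it acts as the product of $W_i$ and $W_j$ in their true order. These unitaries involve at most four modes and can be learned directly.

\item \emph{Ordering the gates (\cref{sec:end}).} Each pair either reveals its order or nearly commutes. Any total order consistent with the revealed pairs therefore gives nearly the right product.
\end{enumerate}

No estimated gate is ever used to uncover another one. The errors of different gates therefore add up and do not compound with depth.

\subsection{Related work}

\paragraph{Learning bosonic unitaries.}
Our first stage is the vacuum-shared scheme of~\cite{FILMM}, with a random bright reference in place of the vacuum, and we use their symplectic regularization twice. The closest work is~\cite{ZZ}. It learns $t$-doped unitaries for $t=O(1)$, and unitaries $U_S(\bigotimes_jK_j)U_O$ with $U_O$ passive. Those results do not assume saturation or separation, so ours does not contain them. Process tomography from coherent probes goes back to~\cite{Lobino,RK}, and~\cite{ZZ} gives polynomial query bounds for unitaries on a fixed number of modes. \Cref{lem:few} is a statement of that kind, proved here in the form we need.

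\paragraph{Doped circuits in finite dimension.}
Efficient algorithms for doped fermionic unitaries~\cite{Iyer,Austin} handle at most logarithmically many non-Gaussian gates. Lower bounds by reduction from unstructured search~\cite{BBBV} appear in~\cite{Huang24,Zhao24}. We use the same reduction. The additional work is to build an oracle that reveals nothing outside the qubit subspace, for which we use Barrington's commutator construction~\cite{Barrington}.

\paragraph{Isolating one nonlinearity.}
That a strong drive can make a nonlinear cavity respond linearly is familiar in circuit QED~\cite{Reed}. In inverse scattering, Enss and Weder~\cite{EW} use a high-energy limit to extract individual pair potentials from a many-body scattering operator. Our second stage is also related in spirit to the extraction of ReLU networks from inputs at which a single neuron is critical~\cite{CJM}.

\subsection{Discussion and open problems}

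The number of non-Gaussian gates does not by itself determine the cost of learning a bosonic circuit. The behavior of the gates at high intensity and the geometry of their modes matter as well. Our result is a complexity statement. The polynomial has high degree, which we have not optimized, and the circuit model must remain valid at the probe energy. Several questions remain.

\begin{itemize}
\item Ideal Kerr and cubic phase gates do not saturate. Are generic deep circuits of these gates learnable?
\item Independence of triples is used only to order the gates. Does independence of pairs suffice? This would cover generic brickwork circuits with one beam-splitter layer between nonlinear layers, without crosstalk.
\item With loss between the gates, a bright probe should still see a Gaussian channel. Can the whole lossy circuit be learned?
\end{itemize}

\section{Preliminaries}

\paragraph{Notation.}
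We write $|x|$ for the Euclidean norm, $\norm{\cdot}$ for Hilbert-space and operator norms, and $[n]=\{1,\dots,n\}$. For a matrix $M$ we set $\smin(M)=\min_{|c|=1}|M^\top c|$. The standard basis of $\R^{2m}$ is $e_1,\dots,e_{2m}$, and $\iota_k:\R^2\to\R^{2m}$ is the embedding onto the coordinates of mode $k$. The symplectic form is $\Omega=\bigoplus\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, of the size required by context. Runtime counts arithmetic operations on real numbers.

\subsection{Continuous-variable systems}

See~\cite{Serafini} for background. The quadratures $\hR=(\hat x_1,\hat p_1,\dots,\hat x_m,\hat p_m)$ obey $[\hR,\hR^\top]=i\Omega$. The energy is $\hat E=\hR^\top\hR/2=\hat N+m/2$, and $P_n$ projects onto states with at most $n$ photons in total. For a vector $\psi$, possibly including a reference system, let $e(\psi)=\norm{\hat E^{1/2}\psi}$. Then
\[
\norm\psi\le\sqrt2\,e(\psi),\qquad \norm{(u\cdot\hR)\psi}\le\sqrt2\,|u|\,e(\psi).
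\]
For a unit vector $\psi$, Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
\norm{(e^{iu\cdot\hR}-e^{iv\cdot\hR})\psi}\le|u-v|\bigl(\sqrt2\,e(\psi)+|v|\bigr).
\end{equation}

Up to a phase, a Gaussian unitary is $D_rU_S$ with $S$ symplectic, where $D_r^\dagger\hR D_r=\hR+r$ and $U_S^\dagger\hR U_S=S\hR$. The coherent states are $\ket x=D_x\ket0$. If $x$ and $y$ are collinear, then $\langle x|y\rangle=e^{-|x-y|^2/4}$. For a unitary $X$ we define
\[
\chi_X(x,\xi)=\bra xX^\dagger e^{i\xi\cdot\hR}X\ket x .
\]
Any $\xi\cdot\hR$ is a sum of one quadrature per mode, so local homodyne detection measures it.

\paragraph{Frames.}
A \emph{$k$-mode frame} is a matrix $A\in\R^{2k\times2m}$ with $A\Omega A^\top=\Omega$. It forms the first $2k$ rows of some symplectic $S$. For a $k$-mode unitary $X$ let $X[A]=U_S^\dagger(X\otimes\id)U_S$. This does not depend on the choice of $S$, because $e^{i\xi\cdot\hR}[A]=e^{i\xi\cdot A\hR}$. Checking on Weyl operators also gives
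\begin{equation}\label{eq:frames}
D_x^\dagger X[A]D_x=(D_{Ax}^\dagger XD_{Ax})[A],\qquad U_T^\dagger X[A]U_T=X[AT],\qquad (X[A])[F]=X[AF].
\end{equation}
A frame $F$ is \emph{passive} if $FF^\top=\id$ and $F\Omega=\Omega F$. It then extends to an orthogonal symplectic matrix, so
\begin{equation}\label{eq:passive}
\chi_{V[F]}(F^\top y,F^\top\xi)=\chi_V(y,\xi).
\end{equation}
For a subspace $\mathcal P$ of dimension $n$, the space $\mathcal P+\Omega\mathcal P$ is the row space of a passive frame with at most $n$ modes. If the row space of a passive frame $F$ contains that of a frame $A$, then $AF^\top$ is a frame and $X[A]=(X[AF^\top])[F]$.

\subsection{Linear algebra}

Let $X^\star=-\Omega X^\top\Omega$, so that $(XY)^\star=Y^\star X^\star$.

\begin{lemma}[{Symplectic regularization~\cite[Section 4.3]{FILMM}}]\label{lem:reg}
Let $S$ be symplectic, $\norm{X-S}\le\beta$ and $(2\norm S+1)\beta<1/2$. Then $\reg(X)=X(X^\star X)^{-1/2}$, with the principal square root, is symplectic, and $\norm{\reg(X)-S}\le9\norm S^2\beta$.
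\end{lemma}

The next lemma is a symplectic version of Kato's construction for a pair of projections~\cite[I.4.6]{Kato}.

\begin{lemma}[Moving a mode to a nearby plane]\label{lem:move}
Let $A$ be a one-mode frame with $\norm A\le z$, and let $\Pi$ be the orthogonal projector onto its row space. Let $\tilde\Pi$ be a rank-two orthogonal projector with $\norm{\Pi-\tilde\Pi}\le\nu$, where $z^6\nu$ is below a small absolute constant. Then there is a symplectic $T$ with $\norm{T-\id}=O(z^6\nu)$ such that the rows of $AT$ span the range of $\tilde\Pi$.
\end{lemma}

\begin{proof}
Let $p$ and $\tilde p$ be the matrices $M(M^\top\Omega M)^{-1}M^\top\Omega$ for $M=A^\top$ and $M=\tilde\Pi A^\top$, respectively. They are idempotents onto the ranges of $\Pi$ and $\tilde\Pi$, and both are fixed by $\star$. Moreover $\norm p\le z^2$ and $\norm{p-\tilde p}=O(z^4\nu)$. Set
\[
X=\tilde pp+(\id-\tilde p)(\id-p)=\id+(\tilde p-p)(2p-\id).
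\]
Then $Xp=\tilde pX$, and hence $pX^\star=X^\star\tilde p$. So $X^\star X$ commutes with $p$, and $\reg(X)\,p=\tilde p\,\reg(X)$. By \cref{lem:reg} with $S=\id$, the matrix $T=\reg(X)^\top$ has the required properties.
\end{proof}

\subsection{Probabilistic inequalities}

Let $g$ be a standard Gaussian vector in $\R^{2m}$, and let $M\in\R^{n\times2m}$ with $n\in\{2,4\}$. Markov's inequality and a bound on the density of $Mg$ give, for every $b\in\R^n$,
\begin{equation}\label{eq:smallball}
\Pr\bigl[|g|>15\sqrt m\bigr]\le0.01,\qquad \Pr\bigl[|Mg+b|\le\lambda\bigr]\le\bigl(\lambda/\smin(M)\bigr)^n .
\end{equation}
Whenever a procedure below draws such a $g$ and finds $|g|>15\sqrt m$, it makes no queries and counts as failed.

\subsection{Energy-constrained diamond distance}

The norm $\norm{\cdot}_{\diamond,\bar n}$ is the diamond norm with the supremum restricted to states having mean photon number at most $\bar n$ at the channel input~\cite{Shirokov,Winter}. Calligraphic letters denote unitary channels. For unitaries we work with
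\[
d(X,Y)=\min_\theta\norm{(X-e^{i\theta}Y)\hat E^{-1/2}},\qquad \kappa(X)=\sup_\psi\frac{e(X\psi)}{e(\psi)} .
\]
The function $d$ is a metric on unitaries modulo phase, bounded by $2\sqrt2$. For unit vectors let $\dist(\phi,\psi)=\min_\theta\norm{\phi-e^{i\theta}\psi}$. This bounds their trace distance, and $\dist(X\psi,Y\psi)\le d(X,Y)\,e(\psi)$.

\begin{lemma}[Properties of $d$]\label{lem:d}
For unitaries $X,Y,Z$ and a frame $A$:
\begin{enumerate}
\item[(a)] $\frac12\norm{\mathcal X-\mathcal Y}_{\diamond,\bar n}\le\sqrt{\bar n+m/2}\;d(X,Y)$.
\item[(b)] $d(ZX,ZY)=d(X,Y)$, $\;d(XZ,YZ)\le\kappa(Z)\,d(X,Y)$, and $d(X[A],Y[A])\le\norm A\,d(X,Y)$.
\item[(c)] $d(X,Y)\le\sqrt2\,\norm{(X-e^{i\theta}Y)P_n}+2/\sqrt n$ for all $\theta$ and $n\ge1$.
\item[(d)] If $T$ is symplectic and $\norm{T-\id},|y|\le\beta\le1/2$, then $d(D_yU_T,\id)=O(m\beta^{1/3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
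Part (a) follows by purifying the input. Part (b) follows from the definitions and from $\sum_l\norm{(A\hR)_l\psi}^2\le\norm A^2\sum_l\norm{\hR_l\psi}^2$. For (c), split $\hat E^{-1/2}$ along $P_n$ and $\id-P_n$.

For (d), first $d(D_y,\id)\le\sqrt2\beta$. Since $\norm{\log T}\le2\beta$, we have $U_T=e^{-iH}$ up to a phase, where $H=\hR^\top h\hR/2$ and $h$ is symmetric with $\norm h\le2\beta$. Diagonalizing $h$ gives $\norm{HP_n}\le4m\beta(n+2)$. Now use (c) with $n=\lceil\beta^{-2/3}\rceil$.
\end{proof}

\section{The bosonic circuit tomography problem}\label{sec:problem}

\begin{definition}[Saturable gates]
A single-mode unitary $K$ is \emph{$\Lambda$-saturable} if it maps finite-energy vectors to finite-energy vectors and, for all nonzero $y\in\R^2$,
\begin{equation}\label{eq:sat}
\norm{[y\cdot\hR,K]}\le\Lambda|y|,\qquad d(D_y^\dagger KD_y,\id)\le\Lambda/|y| .
\end{equation}
\end{definition}

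In \cref{eq:circuit} we may assume that every $K_j$ acts on the first mode, since permutations of modes are Gaussian. For $j\in[t+1]$ write $H_j=G_{j-1}\cdots G_0=D_{r_j}U_{S_j}$, and let $A_j$ consist of the first two rows of $S_j$.

\begin{definition}[Separated circuits]
The circuit belongs to the class $\mathfrak C(m,t,z,\Lambda,\gamma)$ if $\norm{S_j},|r_j|\le z$ for all $j\in[t+1]$, every $K_j$ is $\Lambda$-saturable, and the circuit is \emph{$\gamma$-separated}:
\begin{equation}\label{eq:sep}
\Bigl|\sum_{j\in J}A_j^\top c_j\Bigr|^2\ge\gamma^2\sum_{j\in J}|c_j|^2\qquad\text{for all }J\subseteq[t]\text{ with }|J|\le3\text{ and all }c_j\in\R^2 .
\end{equation}
\end{definition}

\begin{problem}[Tomography of bosonic circuits]\label{prob:main}
Let $m,t,z,\Lambda\ge1$, $\bar n>0$ and $\gamma,\eps,\delta\in(0,1)$ be known. Given queries to an unknown $U\in\mathfrak C(m,t,z,\Lambda,\gamma)$, output a description of a unitary $\tilde U$ such that
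\[
\Pr\Bigl[\tfrac12\norm{\tilde{\mathcal U}-\mathcal U}_{\diamond,\bar n}\le\eps\Bigr]\ge1-\delta .
\]
\end{problem}

Three propositions describe the scope of the class. They are proved in Appendix~\ref{app:scope}.

\begin{proposition}[Examples of saturable gates]\label{prop:examples}
\leavevmode
\begin{enumerate}
\item[(a)] A unitary that fixes every Fock state with at least $L$ photons is $7\sqrt L$-saturable.
\item[(b)] If $f$ is real and $|f(n+1)-f(n)|\le c/(n+1)$ for all $n\ge0$, then $e^{if(\hat N)}$ is $(8+16c)$-saturable.
\end{enumerate}
\end{proposition}

A Kerr gate of strength $\theta$ with saturation number $n_s\ge1$ has $f(n+1)-f(n)=\theta n/(1+n/n_s)$. After the Gaussian factor $e^{i\theta n_s\hat N}$ is moved into the next layer, (b) applies with $c=|\theta|n_s^2$.

\begin{proposition}[Separation is generic]\label{prop:generic}
Let $m\ge3$ and $p\in(0,1)$. Each of the following holds with probability at least $1-p$.
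\begin{enumerate}
\item[(a)] If the $G_j$ are independent Haar-random passive unitaries, the circuit is separated with $\gamma=\Omega(\sqrt{p/(mt^3)})$.
\item[(b)] Take any circuit with $\norm{S_j}\le z$. Let each $K_j$ act on the mode proportional to $a_1+\zeta_ja_2+\zeta_j'a_3$ in place of $a_1$, where all $\zeta_j,\zeta_j'$ are independent and uniform in the complex disc of radius $\mu\le1$. The new circuit is separated with $\gamma=\Omega(\mu^2p^2/(zt^6))$.
\end{enumerate}
\end{proposition}

\begin{proposition}[The class approximates doped circuits]\label{prop:dense}
Let $m\ge3$, and let $U$ be a circuit as in \cref{eq:circuit} with arbitrary single-mode gates and $\norm{S_j},|r_j|\le z$. Suppose that $\kappa\le b$ for every $K_j$ and every initial segment of the circuit. Then some $U'\in\mathfrak C(m,t,z,\Lambda,\gamma)$ with $\Lambda,1/\gamma\le\poly(m,t,z,b,\bar n,1/\eps)$ satisfies $\frac12\norm{\mathcal U'-\mathcal U}_{\diamond,\bar n}\le\eps$.
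\end{proposition}

\paragraph{Conventions for the analysis.}
Throughout \cref{sec:gaussian,sec:nongaussian,sec:end} we fix $U\in\mathfrak C(m,t,z,\Lambda,\gamma)$ and set
\[
Q=\max\{2,m,t,z,\Lambda,1/\gamma,\bar n,1/\eps\}.
\]
We write $a\lesssim b$ if $a\le Q^Cb$ for an absolute constant $C$. A hypothesis $a\ll b$ means $a\le Q^{-C}b$ for a sufficiently large absolute constant $C$. A parameter \emph{chosen} subject to such a condition is chosen with equality.

\section{Learning the Gaussian component}\label{sec:gaussian}

Let $G=H_{t+1}=D_rU_S$ and $W_j=H_j^\dagger K_jH_j$. Then
\[
U=GW,\qquad W=W_t\cdots W_1 .
\]
For $J\subseteq[t]$, let $W_J$ be the product of the $W_j$ with $j\in J$, in the same order.

We have $W_j=\bar K_j[A_j]$ with $\bar K_j=D_b^\dagger K_jD_b$, where $b$ consists of the first two entries of $r_j$. The gate $\bar K_j$ is $\bar\Lambda$-saturable for $\bar\Lambda=2\Lambda+6z$. Indeed, the commutator bound is unchanged. For the second bound in \cref{eq:sat}, use $|y+b|\ge|y|/2$ when $|y|\ge2z$, and $d\le2\sqrt2$ otherwise. Set
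\[
B=\bigl(1+2\sqrt{2m}\,tz\bar\Lambda\bigr)^2\lesssim1 .
\]

\subsection{Switching gates off}

The first lemma says that the square root of the energy grows additively along the circuit, whatever the drive.

\begin{lemma}[Energy growth]\label{lem:energy}
Let $X$ be a product of at most $t$ unitaries of the form $D_x^\dagger\bar K_j[A]D_x$ on at most $m$ modes, with arbitrary $x$ and frames $\norm A\le2z$. Then $\kappa(X)\le\sqrt B$.
\end{lemma}

\begin{proof}
Let $Y$ be one factor. Given $u$, set $c=\Omega^{-1}A\Omega u$. Then $A\Omega(u-A^\top c)=0$, so $(u-A^\top c)\cdot\hR$ commutes with $\bar K_j[A]$. Therefore $\norm{[u\cdot\hR,\bar K_j[A]]}\le\bar\Lambda|c|\le2z\bar\Lambda|u|$. Conjugation by $D_x$ shifts $u\cdot\hR$ by a scalar, so the same bound holds for $Y$. Writing $\hR_lY\psi=Y\hR_l\psi+[\hR_l,Y]\psi$, Minkowski's inequality gives
\[
e(Y\psi)\le e(\psi)+2\sqrt m\,z\bar\Lambda\norm\psi .
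\]
Iterate, and use $\norm\psi\le\sqrt2\,e(\psi)$.
\end{proof}

\begin{lemma}[Isolation]\label{lem:isolation}
If $|A_jx|\ge\Delta$ for all $j\notin J$, then $\dist(W\ket x,W_J\ket x)\le B/\Delta$.
\end{lemma}

\begin{proof}
Let $W_j^x=D_x^\dagger W_jD_x$. By \cref{eq:frames,eq:sat} and \cref{lem:d}(b),
\begin{equation}\label{eq:off}
d(W_j^x,\id)\le z\bar\Lambda/|A_jx| .
\end{equation}
Delete the factors with $j\notin J$ from $W_t^x\cdots W_1^x$ one at a time. By \cref{lem:energy} and \cref{lem:d}(b), each deletion moves the product by at most $\sqrt B\,z\bar\Lambda/\Delta$ in $d$. Apply the first and last products to the vacuum, for which $e=\sqrt{m/2}$, and note that $tz\bar\Lambda\sqrt{m/2}\le\sqrt B$.
\end{proof}

\subsection{Gaussian learning with a bright reference}

\begin{proposition}[Learning $G$]\label{prop:G}
Let $\beta\ll1$. With $\poly(Q/\beta,\log(1/\delta))$ queries and time, and probes of energy $\poly(Q/\beta)$, one can compute $\tilde r$ and a symplectic $\tilde S$ such that $\norm{\tilde S-S}\le\beta$ and $|\tilde r-r|\le\beta$ with probability at least $1-\delta$.
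\end{proposition}

\begin{proof}
Choose an amplitude $\eta\gg1/\beta$ and draw a standard Gaussian $g$. The probes are $x_0=\eta g$ and $x_l=\eta(g+e_l)$ for $l\in[2m]$. Since $\smin(A_j)\ge\gamma$, \cref{eq:smallball} and a union bound show that with probability $0.95$ we have $|x_l|\lesssim\eta$ and $|A_jx_l|\gtrsim\eta$ for all $j$ and $l$. By \cref{lem:isolation} with $J=\emptyset$, the states $U\ket{x_l}$ and $G\ket{x_l}$ are then at trace distance $\lesssim1/\eta$.

On $G\ket{x_l}$, the quadrature $\hR_a$ is normally distributed with mean $(Sx_l+r)_a$ and standard deviation at most $z$. On $U\ket{x_l}$, its distribution function differs from this by $\lesssim1/\eta$. By Hoeffding's inequality, the median of $O(\eta^2\log(2m))$ homodyne outcomes estimates $(Sx_l+r)_a$ with error $\lesssim1/\eta$, for all $a$ and $l$, with probability $0.95$. Call the resulting vectors $y_l$, and set
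\[
\hat Se_l=(y_l-y_0)/\eta,\qquad \hat r=y_0-\hat Sx_0 .
\]
Then $\norm{\hat S-S}\lesssim\eta^{-2}$, and consequently $|\hat r-r|\lesssim\eta^{-1}$. Take entrywise medians of $\hat S$ and $\hat r$ over $O(\log(2/\delta))$ independent runs, and apply \cref{lem:reg}.
\end{proof}

A \emph{$\chi$-query of resolution $\tau\ge1$} takes $x,\xi\in\R^{2m}$ with $|x|,|\xi|\le\tau$ and returns $\chi_W(x,\xi)$ up to an arbitrary error of modulus at most $1/\tau$. All later stages access the device only in this way.

\begin{lemma}[Removing $G$ in post-processing]\label{lem:query}
Suppose that \cref{prop:G} has succeeded with $\beta\ll\tau^{-3}$. Then a $\chi$-query of resolution $\tau$ can be answered with $O(\tau^2\log(2/\delta))$ uses of $U$, with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Measure $\xi\cdot\tilde S^{-1}(\hR-\tilde r)$ on $U\ket x$, obtaining an outcome $o$. The mean of $e^{io}$ is $e^{i\varphi}\chi_W(x,\xi')$, where $\xi'=(\tilde S^{-1}S)^\top\xi$ and $\varphi=\xi\cdot\tilde S^{-1}(r-\tilde r)$. Both $|\varphi|$ and $|\xi'-\xi|$ are $\lesssim\beta\tau$. Also $e(W\ket x)\lesssim\tau$ by \cref{lem:energy}. By \cref{eq:duhamel} the bias is $\lesssim\beta\tau^2$, hence at most $1/(2\tau)$. Hoeffding's inequality finishes the proof.
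\end{proof}

\section{Learning the non-Gaussian component}\label{sec:nongaussian}

\subsection{Locating the gates}\label{sec:locate}

Let $M=\frac1m\sum_k\ket0\!\bra0_k$ be the average of the single-mode vacuum projectors. The \emph{signal} of a unitary $X$ at $x$ is
\[
s_X(x)=1-\bra xX^\dagger D_xMD_x^\dagger X\ket x .
\]
Since $(\id-P_0)/m\le\id-M\le\id-P_0$,
\begin{equation}\label{eq:signal}
\frac{1-|\bra xX\ket x|^2}{m}\le s_X(x)\le1-|\bra xX\ket x|^2 .
\end{equation}
On one mode, $\ket0\!\bra0=2\,\mathbb E\,e^{i\xi\cdot\hR}$ for $\xi\sim\mathcal N(0,2\cdot\id)$. With $k$ uniform in $[m]$, this gives
\[
s_W(x)=1-2\,\mathbb E_{k,\xi}\bigl[e^{-i(\iota_k\xi)\cdot x}\chi_W(x,\iota_k\xi)\bigr].
\]
By sampling, and discarding the rare large $\xi$, we can estimate $s_W(x)$ within $\sigma/2$ with failure probability $p$. This takes $O(\sigma^{-2}\log(2/p))$ $\chi$-queries of resolution $O(|x|+1/\sigma)$.

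By \cref{eq:frames}, the signal of one gate has the form $s_{W_j}(x)=f_j(A_jx)$ for a function $f_j:\R^2\to[0,1]$. It satisfies
\begin{equation}\label{eq:profile}
|f_j(y)-f_j(y')|\le B|y-y'|,\qquad f_j(y)\le B^2/|y|^2 .
\end{equation}
The first bound holds because the commutator bound makes $y\mapsto D_y^\dagger\bar K_jD_y$ $\bar\Lambda$-Lipschitz in operator norm. The second follows from \cref{eq:off,eq:signal}. Let $\Pi_j$ be the orthogonal projector onto the row space of $A_j$.

\begin{proposition}[Finding the modes]\label{prop:locate}
Let $\sigma\in(0,1)$ and $\nu<\gamma/(4z)$. There is a procedure that uses $\poly(Q/(\sigma\nu),\log(1/\delta))$ time and $\chi$-queries of resolution $\poly(Q/(\sigma\nu))$, and returns a list of rank-two orthogonal projectors. With probability at least $1-\delta$, the list can be indexed as $(\tilde\Pi_j)_{j\in\mathcal J}$ for a set $\mathcal J\subseteq[t]$ such that
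\[
\norm{\tilde\Pi_j-\Pi_j}\le\nu\quad(j\in\mathcal J),\qquad \max f_j<5\sigma\quad(j\notin\mathcal J).
\]
\end{proposition}

The learner does not know the indices, which encode the order of the gates.

\begin{proof}
Set
\[
h=\frac{\sigma}{Bz},\qquad w=\frac B{\sqrt\sigma},\qquad \rho=\frac{6w\sqrt{2m}}{\gamma\nu},\qquad \Delta=\max\Bigl\{3mz^3\rho,\frac{4B}\sigma\Bigr\},
\]
and choose $\eta\gg\Delta^2/\sigma$. To \emph{test} a point $x$ is to estimate $s_W(x)$ within $\sigma/2$. The point is \emph{flagged} if the estimate is at least $2\sigma$. One run of the procedure draws a standard Gaussian $g$ and does the following.
\begin{itemize}
\item \emph{Scan.} Test all points $x=\eta g+\iota_ky$ with $k\in[m]$, $y\in h\Z^2$ and $|y|\le17m^2z^2\eta$.
\item \emph{Track.} Let $x$ be flagged in the scan of mode $k$. For each of the $2m-2$ coordinates $l$ outside mode $k$, search for a vector
\[
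v_l=\rho e_l+\iota_ky',\qquad y'\in h\Z^2,\quad|y'|\le2mz^2\rho,
\]
such that $x+v_l$ is flagged. If all searches succeed, record the projector onto the orthogonal complement of the $v_l$ as a \emph{candidate}.
\end{itemize}
There are polynomially many tests, and we make them all accurate with probability $0.99$.

\medskip\noindent\emph{Step 1 (At most one gate is active).}
There are $\lesssim(\eta/\sigma)^2$ scan points. Fix one of them and a pair $i\ne j$. By \cref{eq:sep} and \cref{eq:smallball} with $n=4$, the probability that $|A_ix|$ and $|A_jx|$ are both at most $2\Delta$ is $\lesssim(\Delta/\eta)^4$. The union bound over points and pairs is $\lesssim\Delta^4/(\sigma\eta)^2$, hence at most $0.01$.

So with probability $0.97$, all tests are accurate, $|g|\le15\sqrt m$, and each scan point $x$ has an index $j(x)$ with $|A_ix|>2\Delta$ for all $i\ne j(x)$. Call such a run \emph{good}, and assume this in Steps 2 and 3.

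Let $x'$ be $x$ itself or a point tested while tracking $x$, and let $j=j(x)$. Then $|x'-x|\le3mz^2\rho$, so $|A_ix'|\ge\Delta$ for $i\ne j$. By \cref{lem:isolation}, $|s_W(x')-f_j(A_jx')|\le2B/\Delta\le\sigma/2$. Together with \cref{eq:profile}, this gives
\begin{equation}\label{eq:flag}
f_j(A_jx')\ge3\sigma\ \Longrightarrow\ x'\text{ is flagged}\ \Longrightarrow\ f_j(A_jx')\ge\sigma\ \Longrightarrow\ |A_jx'|\le w .
\end{equation}

\medskip\noindent\emph{Step 2 (Every candidate is accurate).}
Let $\tilde\Pi$ be a candidate obtained from $x$, and let $j=j(x)$. By \cref{eq:flag}, $|A_jv_l|\le2w$ for every $l$. The coordinates outside mode $k$ show that $|\sum_lc_lv_l|\ge\rho|c|$. Hence $\norm{A_j(\id-\tilde\Pi)}\le2w\sqrt{2m}/\rho=\gamma\nu/3$. The two projectors have equal rank and $\smin(A_j)\ge\gamma$, so
\[
\norm{\Pi_j-\tilde\Pi}=\norm{\Pi_j(\id-\tilde\Pi)}\le\nu/3 .
\]

\medskip\noindent\emph{Step 3 (Every gate with a large signal gives a candidate).}
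Suppose that $f_j(y^*)\ge5\sigma$. Then $|y^*|\le w$. The identity $A_j\Omega A_j^\top=\Omega$ says that $\sum_k\det(A_j\iota_k)=1$. So some mode $k$ has $\det(A_j\iota_k)\ge1/m$, and therefore $\norm{(A_j\iota_k)^{-1}}\le mz$.

The solution $y$ of $A_j(\eta g+\iota_ky)=y^*$ has $|y|\le mz(w+15z\sqrt m\,\eta)\le16m^2z^2\eta$. Rounding $y$ to the grid changes $f_j$ by at most $Bzh=\sigma$. This gives a scan point $x$ with $f_j(A_jx)\ge4\sigma$. It has $|A_jx|\le w\le\Delta$, so $j(x)=j$, and it is flagged.

For each $l$, the solution $y'$ of $A_j(\rho e_l+\iota_ky')=0$ has $|y'|\le mz^2\rho$. After rounding, $f_j(A_j(x+v_l))\ge3\sigma$. By \cref{eq:flag}, every search succeeds.

\medskip\noindent\emph{Step 4 (Amplification).}
Perform $O(\log(2/\delta))$ runs, so that more than half are good with probability at least $1-\delta$. Keep a candidate if more than half of the runs contain a candidate within $2\nu/3$ of it. By Step 2, each kept candidate is within $\nu$ of some $\Pi_j$. By Steps 2 and 3, each $j$ with $\max f_j\ge5\sigma$ has a kept candidate.

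Finally, \cref{eq:sep} gives $|(\Pi_i-\Pi_j)A_i^\top c|\ge\gamma|c|$ for $i\ne j$, so $\norm{\Pi_i-\Pi_j}\ge\gamma/z>4\nu$. A maximal set of kept candidates with pairwise distances above $2\nu$ therefore has exactly one element for each gate that is represented.
\end{proof}

\subsection{Few-mode tomography from coherent probes}\label{sec:few}

Isolation is only approximate, so we need a tomography routine that tolerates systematic errors.

\begin{lemma}[Stable tomography on at most four modes]\label{lem:few}
Let $k\le4$, $B\ge1$ and $\alpha\in(0,1/2)$. There are $\tau,L=\poly(B/\alpha)$, with $\tau\ge1/\alpha$, and a deterministic algorithm with the following properties. It reads a function $\tilde\chi(y,\xi)$ at points with $|y|,|\xi|\le\tau$ and runs in time $\poly(B/\alpha)$. It outputs a $k$-mode unitary $\tilde V$ that is the identity on the range of $\id-P_L$. Every unitary $V$ with $\kappa(V)\le B$ and $|\chi_V-\tilde\chi|\le1/\tau$ at the points read satisfies $d(\tilde V,V)\le\alpha$.
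\end{lemma}

\begin{proof}
We begin with a tail bound. For each $\xi$ there is a unit vector $u$ such that $q=u\cdot\hR$ satisfies $[q,e^{i\xi\cdot\hR}]=|\xi|e^{i\xi\cdot\hR}$. Let $\ket a,\ket b$ be Fock states with at most $n\ge1$ photons. Expanding the ninefold commutator gives $|\bra ae^{i\xi\cdot\hR}\ket b|=O(n^{9/2}|\xi|^{-9})$. Since $2k\le8$, for $\rho\ge1$ we obtain
\begin{equation}\label{eq:tail}
\int_{|\xi|>\rho}|\bra ae^{i\xi\cdot\hR}\ket b|\,d\xi=O(n^{9/2}/\rho).
\end{equation}

\medskip\noindent\emph{Step 1 (Reduction to output states).}
Let $n=\lceil16/\alpha^2\rceil$ and $\psi_y=V\ket y$. For a Fock state $\ket b$ with at most $n$ photons,
\[
V\ket b=(2\pi)^{-k}\int\psi_y\,\langle y|b\rangle\,dy .
\]
The tail of this integral is bounded by \cref{eq:tail}, because $D_y$ is a Weyl operator. On the ball $|y|\le\rho$ the integrand is $O(\rho)$-Lipschitz, by \cref{eq:duhamel}. Hence there are $\rho=\poly(1/\alpha)$ and a grid of $\poly(1/\alpha)$ points in this ball whose Riemann sums give $VP_n$ within $\alpha/12$ in operator norm. The weights sum to $O(\rho^8)$.

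Suppose we know $e^{i\theta}\psi_y$ at all grid points within $O(\rho\zeta)$, with a common phase $\theta$. For a small enough $\zeta=1/\poly(1/\alpha)$, we then obtain a matrix $Y$ with
\begin{equation}\label{eq:Y}
\norm{Y-e^{i\theta}VP_n}\le\alpha/6 .
\end{equation}

\medskip\noindent\emph{Step 2 (Each state up to a phase).}
For $|y|\le\rho$ we have $e(\psi_y)=O(B\rho)$. Choose $L=\poly(B/\alpha)$ with $L\ge n$ and $\norm{(\id-P_L)\psi_y}\le\zeta$. For Fock states with at most $L$ photons, Weyl inversion gives
\[
\langle a|\psi_y\rangle\langle\psi_y|b\rangle=(2\pi)^{-k}\int\chi_V(y,\xi)\,\bra ae^{-i\xi\cdot\hR}\ket b\,d\xi .
\]
Again by \cref{eq:tail,eq:duhamel}, a Riemann sum of polynomial size over a ball of polynomial radius gives each of these entries within $\zeta/\operatorname{rank}P_L$. For a large enough $\tau=\poly(B/\alpha)$, replacing $\chi_V$ by $\tilde\chi$ adds at most the same error. The Hermitian part of the resulting matrix is within $O(\zeta)$ of $\ket{\psi_y}\!\bra{\psi_y}$. Its top eigenvector $\tilde\psi_y$ thus satisfies $\dist(\tilde\psi_y,\psi_y)=O(\zeta)$.

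\medskip\noindent\emph{Step 3 (A common phase).}
Fix $\tilde\psi_0$, which determines $\theta$. For a grid point $y$, apply Step 2 at $y_l=ly/\lceil\rho\rceil$ for $l=1,\dots,\lceil\rho\rceil$. Since $V$ is unitary,
\[
\langle\psi_{y_l}|\psi_{y_{l+1}}\rangle=\langle y_l|y_{l+1}\rangle\ge e^{-1/4}.
\]
Rephase each estimate so that its overlap with the previous one is positive. The phases of consecutive estimates, relative to the true vectors, then differ by $O(\zeta)$. At the end of the chain, $\norm{\tilde\psi_y-e^{i\theta}\psi_y}=O(\rho\zeta)$, as Step 1 requires.

\medskip\noindent\emph{Step 4 (Rounding to a unitary).}
The matrix $Y$ maps the range of $P_n$ into that of $P_L$. By \cref{eq:Y}, the isometry in its polar decomposition is within $\alpha/3$ of $e^{i\theta}VP_n$. Complete this isometry to a unitary on the range of $P_L$, and extend it by the identity. \Cref{lem:d}(c) gives $d(\tilde V,V)\le\sqrt2\alpha/3+\alpha/2\le\alpha$.
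\end{proof}

\subsection{Learning one gate or two gates}\label{sec:pairs}

Fix $\alpha$, and let $\tau$ be given by \cref{lem:few}, large enough for all $k\le4$. Assume that \cref{prop:locate} has succeeded with
\begin{equation}\label{eq:params}
\sigma=\frac1{20m\tau^2},\qquad \nu\ll\tau^{-6}.
\end{equation}
For the analysis, we move each gate onto its estimated plane. For $j\in\mathcal J$, \cref{lem:move} gives a symplectic $T_j$ with $\norm{T_j-\id}\lesssim\nu$ such that the rows of $A_j'=A_jT_j$ span the range of $\tilde\Pi_j$. Let $W_j'=\bar K_j[A_j']=U_{T_j}^\dagger W_jU_{T_j}$, and define $W_J'$ in the same way as $W_J$. \Cref{lem:energy} covers products of primed and unprimed gates. By \cref{lem:d}(b,d),
\begin{equation}\label{eq:primed}
d(W_j',W_j)=d(W_jU_{T_j},U_{T_j}W_j)\le(1+\sqrt B)\,d(U_{T_j},\id)\lesssim\nu^{1/3}.
\end{equation}

\begin{proposition}[Tomography of isolated gates]\label{prop:pairs}
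Let $J\subseteq\mathcal J$ have one or two elements. Let $F$ be a known passive frame with at most four modes whose row space contains the ranges of the $\tilde\Pi_j$, $j\in J$. Write $W_J'=V_J[F]$. With $\poly(Q/\alpha,\log(1/\delta))$ time and $\chi$-queries of resolution $\poly(Q/\alpha)$, one can compute $\tilde V_J$ such that $d(\tilde V_J,V_J)\le\alpha$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
The unitary $V_J$ is a product of the gates $\bar K_j[A_j'F^\top]$, so $\kappa(V_J)\le B$. By \cref{lem:few}, it suffices to estimate $\chi_{V_J}(y,\xi)$ within $1/\tau$ for given $|y|,|\xi|\le\tau$.

Let $\tilde\Pi_J$ project onto the sum of the ranges of the $\tilde\Pi_j$, $j\in J$. Choose $\eta\gg\tau$, draw a standard Gaussian $g$, and set
\[
x_J=\eta(\id-\tilde\Pi_J)g,\qquad x=x_J+F^\top y .
\]
For $j\in J$ we have $A_j'x_J=0$, so $D_{x_J}$ commutes with $W_J'$. With \cref{eq:passive}, this gives
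\begin{equation}\label{eq:local}
\chi_{V_J}(y,\xi)=e^{-i\xi\cdot Fx_J}\,\chi_{W_J'}(x,F^\top\xi).
\end{equation}

Now let $i\in[t]\setminus J$. The matrix that stacks $A_i$ and the $A_j'$, $j\in J$, has $\smin\ge\gamma/2$, by \cref{eq:sep} and $\norm{A_j'-A_j}\lesssim\nu$. Hence $\smin(A_i(\id-\tilde\Pi_J))\ge\gamma/2$. By \cref{eq:smallball}, with probability $0.9$ we have $|x|\lesssim\eta$ and $|A_ix|\gtrsim\eta$ for all such $i$. In that case \cref{lem:isolation} and \cref{eq:primed} give
\[
\dist(W\ket x,W_J'\ket x)\lesssim1/\eta+\nu^{1/3}\eta .
\]
By the choice of $\eta$, and then of the constant in $\nu\ll\tau^{-6}$, this distance is at most $1/(8\tau)$. Answering the right side of \cref{eq:local} with a $\chi$-query to $W$ therefore estimates $\chi_{V_J}(y,\xi)$ within $1/(2\tau)$. Medians of the real and imaginary parts over independent choices of $g$ make all the required estimates accurate within $1/\tau$, with probability at least $1-\delta$.
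\end{proof}

\section{End-to-end learning of bosonic circuits}\label{sec:end}

\subsection{Useful lemmas}

We keep the setting of \cref{sec:pairs}. It remains to show that undetected gates can be ignored and that the detected gates can be ordered.

\begin{lemma}[Undetected gates are negligible]\label{lem:invisible}
If $j\notin\mathcal J$, then $d(W_j,\id)\le2\alpha$.
\end{lemma}

\begin{proof}
By \cref{eq:signal}, the trace distance between $W_j\ket x$ and $\ket x$ is at most $\sqrt{5m\sigma}=1/(2\tau)$ for every $x$. Write $W_j=V[F]$ with $F$ a passive frame of at most two modes. Then $\kappa(V)\le B$, and $|\chi_V-\chi_\id|\le1/\tau$ everywhere by \cref{eq:passive}. On input $\tilde\chi=\chi_\id$, the algorithm of \cref{lem:few} thus returns a unitary within $\alpha$ of both $V$ and $\id$.
\end{proof}

For each pair $\{i,j\}\subseteq\mathcal J$, choose one passive frame $F$ with at most four modes whose row space contains both estimated planes. In this frame, use \cref{prop:pairs} to compute $\tilde V_i$, $\tilde V_j$ and $\tilde V_{\{i,j\}}$. These are the identity above $L$ photons. So $d(\tilde V_{\{i,j\}},\tilde V_i\tilde V_j)$ can be computed within $\alpha$ in polynomial time, by a grid search over the phase. Draw an arc $i\to j$ if the computed value exceeds $4B\alpha$. Do the same with $i$ and $j$ exchanged. We call the result the \emph{precedence graph}.

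\begin{lemma}[Ordering the gates]\label{lem:order}
Suppose that all these estimates are accurate within $\alpha$. Then the precedence graph is acyclic, and every topological order $j_1,\dots,j_n$ of it satisfies
\[
d\bigl(W'_{j_n}\cdots W'_{j_1},\,W'_{\mathcal J}\bigr)\lesssim\alpha .
\]
\end{lemma}

\begin{proof}
By \cref{lem:d}(b), $d(\tilde V_i\tilde V_j,V_iV_j)\le(1+B)\alpha$. The computed value is therefore within $4B\alpha$ of $d(V_{\{i,j\}},V_iV_j)$.

If $j<i$, then $V_{\{i,j\}}=V_iV_j$, so there is no arc $i\to j$. All arcs thus point from an earlier gate to a later one, and the graph is acyclic. If $i<j$ and there is no arc $i\to j$, then $d(V_jV_i,V_iV_j)\le8B\alpha$, and hence
\begin{equation}\label{eq:commute}
d(W_j'W_i',W_i'W_j')\le8B\alpha .
\end{equation}

Pass from the true order to $j_1,\dots,j_n$ by at most $t^2$ adjacent transpositions, swapping only pairs on which the two orders disagree. Such a pair carries no arc, so it satisfies \cref{eq:commute}. By \cref{lem:energy} and \cref{lem:d}(b), each swap moves the product by at most $8B^2\alpha$.
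\end{proof}

\subsection{Query and time complexity}

\begin{algorithm}[H]
\caption{Learning a bosonic circuit with bright probes}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} the setting of \cref{prob:main}.
\State Estimate $\tilde G=D_{\tilde r}U_{\tilde S}$ by \cref{prop:G}. Answer all later $\chi$-queries by \cref{lem:query}.
\State Find the planes $(\tilde\Pi_j)_{j\in\mathcal J}$ by \cref{prop:locate}.
\For{each plane $\tilde\Pi_j$}
\State Choose a passive frame $F_j$ with at most two modes whose row space contains the plane.
\State Compute $\tilde V_j$ in this frame by \cref{prop:pairs}, and set $\tilde W_j\gets\tilde V_j[F_j]$.
\EndFor
\State Build the precedence graph and find a topological order $j_1,\dots,j_n$.
\State \textbf{Return:} $\tilde U=\tilde G\,\tilde W_{j_n}\cdots\tilde W_{j_1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Learning separated circuits of saturable gates]\label{thm:main}
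\Cref{algo} solves \cref{prob:main} with runtime and query complexity
\[
\poly\bigl(m,t,z,\Lambda,1/\gamma,\bar n,1/\eps,\log(1/\delta)\bigr).
\]
Each query sends a product coherent state of mean photon number $\poly(m,t,z,\Lambda,1/\gamma,\bar n,1/\eps)$ through $U$ once and measures each output mode by homodyne detection. The output consists of Gaussian unitaries and at most $t$ gates, each acting on at most two modes and given by a matrix of polynomial size.
\end{theorem}

\begin{proof}
\emph{Step 1 (Parameters and cost).}
Choose the parameters in the following order. Take $\alpha\ll1$, then $\tau$ from \cref{lem:few}, then $\sigma$ and $\nu$ from \cref{eq:params}. Let $\tau_*\ge\tau$ bound the resolution of all $\chi$-queries in \cref{prop:locate,prop:pairs}. Finally take $\beta\ll\tau_*^{-3}$. Each of these numbers and its inverse is at most $Q^{O(1)}$.

The algorithm calls \cref{prop:G,prop:locate} once each and \cref{prop:pairs} $O(t^2)$ times. Allot total failure probability $\delta/2$ to these calls, and $\delta/2$ to the $\chi$-queries they make. This gives the stated costs. From now on, assume that nothing fails.

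\medskip\noindent\emph{Step 2 (The non-Gaussian part).}
We pass from $W$ to $\tilde W=\tilde W_{j_n}\cdots\tilde W_{j_1}$ along the chain
\[
W\ \longrightarrow\ W_{\mathcal J}\ \longrightarrow\ W'_{\mathcal J}\ \longrightarrow\ W'_{j_n}\cdots W'_{j_1}\ \longrightarrow\ \tilde W .
\]
The third move costs $\lesssim\alpha$ in $d$, by \cref{lem:order}. In the other three, we change one factor at a time, from left to right. The product to the right of the changed factor then consists of primed or unprimed gates, and has $\kappa\le\sqrt B$ by \cref{lem:energy}. Before this factor $\sqrt B$, one change costs
\begin{itemize}
\item at most $2\alpha$ in the first move, by \cref{lem:invisible};
\item $\lesssim\nu^{1/3}\le\alpha$ in the second, by \cref{eq:primed};
\item at most $\alpha$ in the fourth, by \cref{prop:pairs}.
\end{itemize}
Hence $d(W,\tilde W)\lesssim\alpha$.

\medskip\noindent\emph{Step 3 (The Gaussian part).}
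Up to a phase, $\tilde G^\dagger G=D_{\tilde S^{-1}(r-\tilde r)}U_{\tilde S^{-1}S}$. By \cref{lem:d}(d), $d(G,\tilde G)\lesssim\beta^{1/3}\le\alpha$. Therefore
\[
d(U,\tilde U)\le\kappa(W)\,d(G,\tilde G)+d(W,\tilde W)\lesssim\alpha .
\]
The implied factor $Q^C$ does not depend on $\alpha$. Since $m,\bar n,1/\eps\le Q$ and $\alpha\ll1$, \cref{lem:d}(a) gives $\frac12\norm{\tilde{\mathcal U}-\mathcal U}_{\diamond,\bar n}\le\eps$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section the learner may be adaptive and may use ancillas and arbitrary quantum operations. All circuits have passive Gaussian layers, so we identify a mode with a unit vector $v\in\C^m$ and write $K[v]$ for a gate on it. If $\Gamma(O)$ is the passive unitary that acts as $O$ on single photons, then $\Gamma(O)^\dagger K[v]\Gamma(O)=K[O^\dagger v]$. A \emph{three-level gate} is a gate $K[v]$ where $K$ fixes all Fock states with at least three photons.

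\subsection{A search oracle on the whole Fock space}

For $s\in\{0,1\}^{m-1}$, let $Z_s$ multiply the Fock state $\ket{0,s}$ by $i$, multiply $\ket{1,s}$ by $-i$, and fix all other Fock states.

\begin{lemma}[Implementing the oracle]\label{lem:oracle}
For every $s$ there is a product $X_s$ of $O(m^4)$ three-level gates with $\norm{X_s-Z_s}\le2^{-m}$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of traceless elements of $\mathrm{SU}(2)$. It is a single conjugacy class, and $g^{-1}=-g$ for $g\in\mathcal T$. If $g,h\in\mathcal T$ have axes at angle $\pi/4$, then $gh$ has trace $-\sqrt2$, so $ghg^{-1}h^{-1}=(gh)^2\in\mathcal T$. Thus every element of $\mathcal T$ is a group commutator of two elements of $\mathcal T$.

\medskip\noindent\emph{Step 1 (Addressing the one-photon sector of two modes).}
For $g\in\mathcal T$, let $Y_g$ be the two-mode unitary that acts as $g$ on the one-photon sector and as the identity on all other sectors.

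Let $K=\id-2\ket0\!\bra0$, and take unit vectors $u,v\in\C^2$ with overlap $c=\sin(\pi/24)$. On the $n$-photon sector, $K[u]$ and $K[v]$ are reflections along two unit vectors whose overlap has modulus $c^n$. So $(K[u]K[v])^6$ is the identity for $n=0$, and for $n\ge1$ its eigenvalues other than $1$ are $\exp(\pm12i\arcsin c^n)$. For $n=1$ these are $\pm i$. For $n\ge2$ they are within $12\arcsin c^2\le\pi c/2<1/4$ of $1$.

After conjugation by a passive unitary, we have for every $g\in\mathcal T$ a number-conserving word of $12$ gates that equals $Y_g$ on sectors $0$ and $1$ and is within $1/4$ of the identity elsewhere. For unitaries,
\[
\norm{XYX^{-1}Y^{-1}-\id}\le2\norm{X-\id}\,\norm{Y-\id}.
\]
Taking commutators recursively to depth $r$ therefore approximates every $Y_g$ within $2^{-2^r}$ with $12\cdot4^r$ gates. In particular, $O(m^2)$ gates give error at most $2^{-m}/(8m^2)$.

\medskip\noindent\emph{Step 2 (One control).}
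For $g=\operatorname{diag}(i,-i)$, the unitary $Y_g$ multiplies $\ket{1,0}$ by $i$ and $\ket{0,1}$ by $-i$. Conjugating by permutations of the levels $\{0,1,2\}$ in each mode moves these phases to any two such Fock states that differ in both modes.

Fix $b\in\{0,1\}$. Place the phases $(i,-i)$ on $(\ket{0,b},\ket{2,2})$, and then on $(\ket{2,2},\ket{1,b})$. The product applies $\operatorname{diag}(i,-i)$ to the levels $\{0,1\}$ of the first mode if the second mode has exactly $b$ photons, and is the identity otherwise. Conjugation by a gate on the first mode replaces $\operatorname{diag}(i,-i)$ by any $g\in\mathcal T$.

\medskip\noindent\emph{Step 3 (Many controls).}
For a set $I\subseteq\{2,\dots,m\}$, let $C(I,g)$ apply $g$ to the levels $\{0,1\}$ of the first mode if the photon numbers in $I$ agree with $s$, and be the identity otherwise. The group commutator of $C(I,g)$ and $C(I',h)$ is $C(I\cup I',ghg^{-1}h^{-1})$. As in~\cite{Barrington}, balanced recursion writes $Z_s$ as a product of at most $4m^2$ unitaries with one control. Each of these uses two unitaries $Y_g$, which we approximate by Step 1.
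\end{proof}

\subsection{Separating a circuit without changing its low-energy action}

\begin{lemma}[Padding]\label{lem:pad}
Let $m\ge3$, let $X=K_n[v_n]\cdots K_1[v_1]$ be a product of three-level gates, and let $N\ge0$ be an integer. Set $L=N+2n+1$. There is $U\in\mathfrak C(m,4n,1,7\sqrt L,\gamma)$ with $\gamma=1/\poly(m,n)$ and $UP_N=XP_N$.
\end{lemma}

\begin{proof}
Let $K_*$ act as the parity $(-1)^{\hat N}$ below $L$ photons and as the identity otherwise. Let $\varrho(w)=\id-2ww^\dagger$. The Gaussian unitary $\Gamma(\varrho(w))$ is the exact parity of mode $w$. So $\Gamma(\varrho(w))K_*[w]$ is the identity on states with fewer than $L$ photons.

Insert three such pairs before each gate of $X$, with modes $w_1,\dots,w_{3n}$, and call the result $U$. A three-level gate adds at most two photons, so $UP_N=XP_N$. All gates are $7\sqrt L$-saturable by \cref{prop:examples}.

Let $O_p=\varrho(w_p)\cdots\varrho(w_1)$. Traced back to the input, the $p$-th inserted gate has mode $u_p=O_{p-1}^\dagger w_p$, and $O_p^\dagger=\varrho(u_p)\cdots\varrho(u_1)$. The $j$-th original gate has mode $v_j'=\varrho(u_{3j})\cdots\varrho(u_1)v_j$. Choose the $u_p$ independently and uniformly on the unit sphere; this determines the $w_p$.

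Fix one of the $4n$ traced-back modes and at most two earlier ones. Let $f$ be a unit vector orthogonal to the earlier ones and depending only on them. We claim that the overlap of $f$ with the later mode is at most $\lambda$ with probability $O(\sqrt{m\lambda})$. If the later mode is some $u_p$, it is independent of $f$, and the probability is at most $m\lambda^2$.

Suppose the later mode is $v_j'$. One of $u_{3j-2},u_{3j-1},u_{3j}$, say $u$, is not among the chosen earlier modes, and those modes do not depend on it. Condition on all the other $u_p$. Then, for fixed unit vectors $f'$ and $v'$,
\[
\langle f,v_j'\rangle=\langle f',\varrho(u)v'\rangle=u^\dagger Mu,\qquad M=\langle f',v'\rangle\id-2v'f'^\dagger .
\]
As $|Mf'|\ge1$, the Hermitian or the anti-Hermitian part of $M$ has an eigenvalue of modulus at least $1/2$. Write $u=g/|g|$ with $g$ a standard complex Gaussian vector. In an eigenbasis of that part, the $|g_a|^2$ are independent and have densities at most one. Hence $\Pr[|g^\dagger Mg|\le x]\le4x$. For any $b>0$,
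\[
\Pr[|u^\dagger Mu|\le\lambda]\le\Pr[|g|^2>b]+4\lambda b\le m/b+4\lambda b ,
\]
and optimizing $b$ proves the claim.

By a union bound, for some $\lambda=\Omega(1/(mn^6))$ there is a choice of the $u_p$ for which every mode is at distance at least $\lambda$ from the span of any two earlier modes. For any three modes, the product of the singular values is then at least $\lambda^2$, and each singular value is at most $\sqrt3$. So \cref{eq:sep} holds with $\gamma=\lambda^2/3$.
\end{proof}

\subsection{Query lower bounds}

\begin{theorem}[Separation and bright probes are both needed]\label{thm:lower}
Let $m\ge3$, $\bar n=m$ and $\eps=\delta=1/3$.
\begin{enumerate}
\item[(a)] Learning products of $O(m^4)$ three-level gates requires $\Omega(2^{m/2})$ queries, whatever the probes.
\item[(b)] For every $N$ there are $t=O(m^4)$, $\Lambda=O(\sqrt{N+m^4})$ and $\gamma=1/\poly(m)$ with the following property. If every input to the unknown circuit is supported on at most $N$ photons, then learning $\mathfrak C(m,t,1,\Lambda,\gamma)$ requires $\Omega(2^{m/2})$ queries.
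\end{enumerate}
\end{theorem}

\begin{proof}
(a) The state $(\ket{0,s}+\ket{1,s})/\sqrt2$ has at most $m$ photons. It is mapped to an orthogonal state by $Z_s$, and it is fixed by $Z_{s'}$ for $s'\ne s$. Hence $\frac12\norm{\mathcal X_s-\mathcal X_{s'}}_{\diamond,m}\ge1-2^{1-m}>2/3$, and a successful learner identifies $s$.

We apply the hybrid argument of~\cite{BBBV}. Purify a learner that makes $q$ queries, and let $\phi_1,\dots,\phi_q$ be its states just before the queries when the oracle is the identity. Let $E_s$ project onto the span of $\ket{0,s}$ and $\ket{1,s}$. Replacing the identity by $X_s$ changes the final state by at most $2\sum_l\norm{E_s\phi_l}+q2^{-m}$. The $E_s$ are mutually orthogonal. For uniform $s$, the probability of identifying $s$ is therefore at most
\[
2^{-(m-1)}+2q\,2^{-(m-1)/2}+q\,2^{-m}.
\]
This reaches $2/3$ only if $q=\Omega(2^{m/2})$.

(b) We may assume $N\ge m$. Apply \cref{lem:pad} to each $X_s$ to obtain $U_s$. The learner behaves identically on $U_s$ and $X_s$, and the two agree on the distinguishing states used in (a). So the same bound applies.
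\end{proof}

Part (b) restricts the peak photon number, and it has to. If only the mean photon number of each query is bounded, averaged over the learner's randomness, then the learner can send a bright probe with inverse-polynomial probability and the vacuum otherwise. It can thus run \cref{algo} with polynomial overhead.

\appendix
\section{Proofs of the propositions in Section~\ref{sec:problem}}\label{app:scope}

\begin{proof}[Proof of \cref{prop:examples}]
(a) The operator $Y=K-\id$ satisfies $Y=P_{L-1}YP_{L-1}$ and $\norm Y\le2$. For $q=y\cdot\hR/|y|$ we therefore have $\norm{qY},\norm{Yq}\le2\sqrt{2L}$, which gives the commutator bound. Since $qD_y=D_y(q+|y|)$,
\[
|y|\,\norm{YD_y\psi}=\norm{YqD_y\psi-YD_yq\psi}\le(4\sqrt L+2\sqrt2)\,e(\psi)\le7\sqrt L\,e(\psi).
\]

(b) In the Fock basis, $\norm{[a,K]}$ and $\norm{[a^\dagger,K]}$ are at most $\sup_{n\ge1}\sqrt n\cdot c/n=c$. This gives the commutator bound.

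Interpolate $f$ linearly. Let $\varphi(s)=f(s^2-1)$ for $s\ge1$, and $\varphi(s)=f(0)$ for $0\le s\le1$. Then $K=\exp(i\varphi(\sqrt{\hat N+1}))$ and $|\varphi'(s)|\le4c/s$. Let $\zeta$ be the complex amplitude of $y$, so that $|\zeta|=|y|/\sqrt2$. Treating $s\ge|\zeta|/2$ and $s<|\zeta|/2$ separately gives
\[
|e^{i\varphi(s)}-e^{i\varphi(|\zeta|)}|\le(4+8c)\,\bigl|s-|\zeta|\bigr|/|\zeta| .
\]
In every state, $|\langle a\rangle|\le\langle\sqrt{\hat N+1}\rangle$, by the inequality of arithmetic and geometric means in the Fock basis. Expanding the squares then shows that
\[
\bigl\|(\sqrt{\hat N+1}-|\zeta|)D_y\psi\bigr\|\le\norm{(a^\dagger-\bar\zeta)D_y\psi}=\norm{a^\dagger\psi}\le\sqrt2\,e(\psi).
\]
The last two displays give $d(D_y^\dagger KD_y,\id)\le(8+16c)/|y|$.
\end{proof}

\begin{proof}[Proof of \cref{prop:generic}]
Suppose that for every $j$ and any at most two other indices there is a real two-dimensional subspace $\mathcal Y$, orthogonal to the rows of the other frames, with $|A_jy|\ge\lambda|y|$ on $\mathcal Y$. Projecting the sum in \cref{eq:sep} onto $\mathcal Y$ shows that its norm is at least $\lambda|c_j|$ for each $j$. So the circuit is $\lambda/\sqrt3$-separated. There are at most $t^3$ cases to check.

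(a) The traced-back modes are independent uniform unit vectors $u_j\in\C^m$. Take for $\mathcal Y$ the complex line through a unit vector $f$ orthogonal to the other two modes, and use $\Pr[|\langle f,u_j\rangle|\le\lambda]\le m\lambda^2$.

(b) The perturbation conjugates $K_j$ by a passive unitary on the first three modes. Identify $\R^6$ with $\C^3$ and $\R^2$ with $\C$. Let $T$ consist of the first six rows of the original $S_j$, and let $v=(1,\zeta_j,\zeta_j')$. The new frame is $x\mapsto v^\top(Tx)/|v|$. The new frames of different gates are independent.

Condition on the other two frames. The row space of $T$ has dimension six, so it contains a two-dimensional $\mathcal Y$ orthogonal to their four rows. On this row space, $|Tx|\ge|x|/z$. Let $y,y'\in\C^3$ be a real-orthonormal basis of $T\mathcal Y$. In this basis, the real-linear map $x\mapsto v^\top x$ on $T\mathcal Y$ has norm at most $|v|\le\sqrt3$ and determinant
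\[
\Phi(v)=\operatorname{Im}\bigl(\overline{v^\top y}\;v^\top y'\bigr).
\]
So we may take $\lambda=|\Phi(v)|/(3z)$.

The function $\Phi$ is the Hermitian form with matrix $(\bar yy'^\top-\bar y'y^\top)/(2i)$. The squared Frobenius norm of this matrix is $(1-\operatorname{Re}(\langle y,y'\rangle^2))/2\ge1/2$, because $\langle y,y'\rangle$ is imaginary. Thus $\Phi$ is a real polynomial of degree at most two in $(\zeta_j,\zeta_j')/\mu$, with a coefficient of size $\Omega(\mu^2)$. Its $L^2$ norm on the unit bidisc is then $\Omega(\mu^2)$.

The Carbery--Wright inequality~\cite{CW} states that a polynomial $\Phi$ of degree at most two satisfies $\Pr[|\Phi|\le x\norm\Phi_{L^2}]=O(\sqrt x)$ under the uniform measure on a convex body. Take $x$ to be a small multiple of $(p/t^3)^2$, and apply the union bound.
\end{proof}

\begin{proof}[Proof of \cref{prop:dense}]
Let $\alpha\in(0,1/2)$, $n=\lceil\alpha^{-2}\rceil$ and $L=\lceil(n+1)b^2/\alpha^2\rceil$. Then $\norm{(\id-P_L)K_jP_n}\le\alpha$. Round $P_LK_jP_n$ to a unitary as in Step 4 of \cref{lem:few}. The result $K_j'$ is $O(\sqrt L)$-saturable by \cref{prop:examples}(a), and $d(K_j',K_j)=O(\alpha)$.

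Next apply \cref{prop:generic}(b) with $p=1/2$. This replaces $K_j'$ by $C_j^\dagger K_j'C_j$, where $C_j$ is passive and its symplectic matrix can be taken within $O(\mu)$ of the identity. It leaves $\norm{S_j}$ and $|r_j|$ unchanged. As in \cref{eq:primed}, it moves each gate by $O(m\sqrt L\,\mu^{1/3})$ in $d$, which is at most $\alpha$ for an inverse-polynomial $\mu$.

Replace the gates of $U$ from the last to the first. By \cref{lem:d}(b), $d(U,U')=O(tb\alpha)$. Choosing $\alpha$ to be a small multiple of $\eps/(tb\sqrt{\bar n+m})$ and applying \cref{lem:d}(a) completes the proof.
\end{proof}

\end{document}
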